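# Bilevel Low-Rank Adaptation Attains the Exact Minimax Risk: Least Squares on Group Orbits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel low-rank adaptation fits the orthonormal factors of an adapter on one part of the data and selects its singular values, hence its ranks, on another. Existing guarantees describe the optimizer, but not the quality of the selected adapter. We prove that in the linearized model with Gaussian features this adapter is asymptotically the best possible. Away from phase transitions in the sample size, the global bilevel solution attains, with leading constant one, the minimax risk of an oracle that knows the true spectrum of every layer. The result covers arbitrary matrix updates and orthogonally decomposable tensor updates of any order. It assumes no relation between the layer dimensions and the sample size $m$, and $O(m)$ parameters suffice. We derive it from a principle valid for every compact group whose orbit space has small entropy: plain least squares on a suitable fixed orbit reproduces the posterior mean. We also give problems on which the bilevel error vanishes with the noise, while LoRA has constant error at every rank and every positive weight decay.

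## 1 Introduction

Low-rank adaptation (LoRA) fine-tunes a network by adding a low-rank update to each frozen layer (Hu et al., 2022). Its accuracy depends on the capacity given to each layer. Too little discards signal and too much fits noise, and the right amount depends on the unknown update.

Zangrando et al. (2025), following Qiang et al. (2024), treat this choice as a bilevel problem. The lower level fits the factors of a matrix or tensor adapter with prescribed singular values. The upper level chooses those values on held-out data under an $\ell_1$ budget. For their method, dEBORA, they study convergence to stationarity and local identification of the active face. This leaves open the question that motivates the formulation: how good is the adapter it defines, and could another way of allocating ranks do better?

There is reason for doubt. The optimal estimator is a posterior mean, which averages over all factors, while the lower level returns a single minimizer of the training loss. In high dimension, averaging and minimizing generally have different risks, and convex penalties cannot in general close the gap (Celentano & Montanari, 2022).

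We show that prescribing the singular values closes it. Our results, for linearized fine-tuning with Gaussian features, are the following.

- The bilevel solution asymptotically matches the best estimator that knows the true spectrum of every layer and the noise level. This holds for matrix and tensor layers, uniformly in their dimensions.
- The cause is symmetry. For a compact group acting on any Euclidean space, least squares on one fixed orbit attains the Bayes risk of the uniform prior on another, under an entropy condition.
- LoRA with weight decay does not share this property, however it is tuned.

These are statistical results about global solutions, computed to a small constant tolerance. We make no claim about running time.

Section 2 discusses earlier work. Section 3 gives the model and the main theorem, and Section 4 the principle for general groups. Section 5 describes the structure of the posterior mean, Section 6 compares with LoRA, and Section 7 concludes. Proofs are in the appendices.

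## 2 Related Work

**Rank-Adaptive Fine-Tuning.** AdaLoRA prunes singular values by an importance score (Zhang et al., 2023). BiLoRA and dEBORA learn them on a separate split (Qiang et al., 2024; Zangrando et al., 2025). After linearization, fine-tuning becomes matrix sensing (Jang et al., 2024). There, nuclear-norm methods are minimax optimal up to constant factors (Candès & Plan, 2011). Arunan (2026) gives rates of this kind for rank selection in LoRA. Such bounds cannot distinguish between rate-optimal methods.

**Exact Risks.** Xu et al. (2025) compute the limiting Bayes risk of matrix sensing for a class of known rotationally invariant priors, with rank proportional to the dimension and sample size proportional to the number of entries. Maillard et al. (2024) give a message-passing algorithm that uses such a prior. When the whole array is observed, optimal singular value shrinkage is known (Gavish & Donoho, 2017), and maximum likelihood attains the optimal correlation with a rank-one spherical tensor spike (Jagannath et al., 2020). Lam (2016) estimates covariance eigenvectors and eigenvalues on different splits. We know of no earlier exact optimality theorem for least squares with prescribed singular values in matrix or tensor sensing.

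**Optimization Versus Bayesian Averaging.** For product priors, convex M-estimators can be Bayes optimal under log-concavity (Advani & Ganguli, 2016), but not in general (Celentano & Montanari, 2022; Tan et al., 2026). The posterior mean has been related to a local optimizer of the TAP free energy for product priors (Celentano et al., 2023), and the global TAP optimum has been analyzed for the spherical prior (Liu & Yu, 2026). Our argument needs no product structure, proportional scaling or formula for the risk.

**Ideas Used in the Proofs.** Our starting point is an insight of Subag (2018) for spin glasses, developed by Chen et al. (2023): a free energy restricted to nearly orthogonal fluctuations around a center concentrates uniformly over centers. We implement it with a covariance constraint. We also use the testing argument of Schwartz (1965), one-sample increments of the Bayes risk as in Reeves & Pfister (2019), and weak side information as in Barbier (2021).

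## 3 Statistical Optimality of Bilevel Adaptation

Consider $L$ layers. Layer $\ell$ is a tensor of order $d_\ell\in\{2,\dots,d\}$, with largest dimension $n_\ell$ and smallest dimension $r_\ell$. Let $E$ be the direct sum of the layer spaces, with Frobenius norm $\|\cdot\|$. As in the Stiefel variant of dEBORA, an adapter $\Psi(\mathcal B,s)\in E$ has layers

$$\Psi_\ell(\mathcal B,s)=\sum_{i=1}^{r_\ell}s_{\ell,i}\,u^{(1)}_{\ell,i}\otimes\cdots\otimes u^{(d_\ell)}_{\ell,i},\qquad s_{\ell,1}\ge s_{\ell,2}\ge\dots\ge0,$$

where each factor matrix in $\mathcal B$ has orthonormal columns. Let $G$ be the product of the orthogonal groups of all modes of all layers. The adapters with spectrum $s$ form one orbit $\mathcal O_s$ of $G$.

In the linearized model the samples $(a_i,y_i)$ are independent, with

$$y_i=\langle a_i,\theta\rangle+\sigma\xi_i,\tag{1}$$

where $a_i\sim N(0,I_E)$ and $\xi_i\sim N(0,1)$ are independent. The excess prediction risk of $x\in E$ is $\|x-\theta\|^2$. We assume

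$$\theta\in\mathcal O_{s^*},\qquad\|s^*\|_2\le1,\qquad\|s^*\|_1\le\tau.\tag{2}$$

For matrix layers, every update has this form after scaling. For tensor layers, (2) means orthogonal decomposability.

Put $\operatorname{size}(s)=\sum_\ell n_\ell\,\#\{i:s_{\ell,i}>0\}$. The active factors have at most $d\cdot\operatorname{size}(s)$ entries. Define

$$\Sigma_K=\{s:\ \|s\|_2\le1,\ \|s\|_1\le\tau,\ \operatorname{size}(s)\le Km\}.$$

The upper level works in finite precision. Its feasible set $S$ consists of those $s\in\Sigma_K$ whose nonzero entries lie in the grid $\{e^{-i/\log m}:i=0,1,\dots,\lfloor\log^2m\rfloor\}$.

Let $f_2$ be the mean squared error on $m$ training samples, and $f_1$ that on $m_1\le m$ further samples. The bilevel problem is

$$\hat s\in\operatorname*{arg\,min}_{s\in S}f_1(\mathcal B(s),s),\qquad f_2(\mathcal B(s),s)\le\min_{\mathcal B}f_2(\mathcal B,s)+\mathrm{tol}.\tag{3}$$

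Here $\mathcal B(s)$ is any selection that depends only on the training samples. The output is $\hat\Psi=\Psi(\mathcal B(\hat s),\hat s)$.

Our benchmark is the minimax risk when $s^*$ and $\sigma$ are known:

$$R_k=\inf_{\hat\theta}\ \sup_{\theta\in\mathcal O_{s^*}}\mathbb E\|\hat\theta-\theta\|^2.$$

The infimum is over all estimators based on $k$ samples, with no restriction on rank or computation.

**Theorem 3.1 (Optimality of the bilevel solution).** *Fix $\sigma>0$ and $\delta,\gamma\in(0,1)$. There are $c,K_0,m_0>0$ with the following property. Suppose $m\ge m_0$, $K\ge K_0$, $\mathrm{tol}\le c$ and $L\log^3m\le c\,m_1$. Then for every $\theta$ satisfying (2), with probability at least $1-4e^{-cm_1}$, every solution of (3) satisfies*

$$\|\hat\Psi-\theta\|\le\sqrt{R_m}+2\sqrt{R_{\lfloor(1-\delta)m\rfloor}-R_m}+\gamma.\tag{4}$$

*For $d=2$ the constants depend only on $\sigma,\delta,\gamma$. For $d>2$ they also depend on $d$ and $\tau$. They never depend on the dimensions or on $s^*$.*

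The proof is in Appendix D. The middle term in (4) matters only where the optimal risk itself drops abruptly, and such sample sizes are rare. Indeed, $R_k$ is nonincreasing and lies in $[0,1]$. Among sample sizes whose successive ratios are at least $1/(1-\delta)$, at most $\gamma^{-2}$ can therefore have a drop larger than $\gamma^2$.

**Corollary 3.2.** *Consider a sequence of problems with $m\to\infty$ and fixed $\sigma,d$, and with fixed $\tau$ if $d>2$. Let $K\to\infty$, $\mathrm{tol}\to0$ and $L\log^3m\ll m_1\ll m$. Assume that there is no phase transition at $m$:*

$$\lim_{\delta\downarrow0}\limsup_{m\to\infty}\big(R_{\lfloor(1-\delta)m\rfloor}-R_{\lfloor(1+\delta)m\rfloor}\big)=0.$$

*Then*

$$\sup_{\theta\in\mathcal O_{s^*}}\mathbb E\|\hat\Psi-\theta\|^2=R_{m+m_1}+o(1).$$

*Moreover, if $\theta$ is uniform on $\mathcal O_{s^*}$, then $\mathbb E\|\hat\Psi-\mathbb E[\theta\mid\text{all samples}]\|^2\to0$.*

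**Remark 3.3.** The corollary identifies what the upper level estimates. For matrices, singular values are $1$-Lipschitz in Frobenius norm, so $\hat s$ approaches the spectrum of the posterior mean. This is a shrunken version of $s^*$: one has $\mathbb E\|\hat s\|_2^2=\|s^*\|_2^2-R_m+o(1)$.

## 4 Least Squares on a Group Orbit

In this section $E$ is any Euclidean space and $G$ is any compact group of orthogonal maps. The data follow (1) with $\|\theta\|\le1$. Write the first $k$ samples as $y^{(k)}=A_k\theta+\sigma\xi^{(k)}$.

Let $\pi$ be the uniform distribution on $G\theta$. With prior $\pi$, denote by $\mu_k$, $\theta_k$ and $C_k$ the posterior after $k$ samples, its mean and its covariance. The estimator $\theta_k$ is equivariant, so its risk is constant on the orbit. It is therefore minimax there, and $R_k=\mathbb E\|\theta_k-\theta\|^2$.

For $x_0\in E$, let $T_t(x_0)$ be the barycenter of the uniform distribution on $Gx_0$ conditioned on the closed ball of radius $3t$ around $x_0$. We write $\operatorname{avg}_k$ for the average over $m-\lfloor m^{0.9}\rfloor\le k<m$.

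**Theorem 4.1 (Orbit principle).** *Fix $\sigma>0$ and $\delta,\gamma\in(0,1)$. There are positive constants $\beta,c,h,J,m_0$, depending only on $\sigma,\delta,\gamma$, with the following property. Let $m\ge m_0$, and let $\mathcal X$ be a subset of the unit ball with $|\mathcal X|\le e^{cm}$ and*

$$\operatorname{avg}_k\mathbb E\operatorname{dist}(\theta_k,G\mathcal X)\le h.\tag{5}$$

*Then there is a deterministic point $x=T_{2^{-i}}(x_0)$, with $x_0\in\mathcal X$ and $J<i\le2J$, for which the following holds with probability at least $1-e^{-cm}$. Every $\hat x\in Gx$ with*

$$\|y^{(m)}-A_m\hat x\|\le\min_{u\in Gx}\|y^{(m)}-A_mu\|+\beta\sqrt m$$

*satisfies (4) in place of $\hat\Psi$.*

The proof is in Appendix B. Its idea is that the posterior free energy localized at a point of the orbit depends, up to a small error, only on the training loss at that point, and does so monotonically. A point that fits as well as the posterior mean must then carry comparable posterior mass. This forces it to be close to the posterior mean.

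**Remark 4.2.** Condition (5) holds whenever $G\mathcal X$ is $h$-dense in a convex invariant set containing $\theta$. Only the entropy of the space of orbits matters, and the orbits themselves may have any dimension.

For example, consider all order-$d$ tensors in the unit ball with nuclear norm at most $\tau$. By random sampling of rank-one terms, each lies within $h/2$ of a tensor of rank at most $q=\lceil4\tau^2/h^2\rceil$. Up to $G$, the latter is a core with all dimensions at most $q$. So $|\mathcal X|$ can be bounded independently of the layer dimensions. The principle thus also covers non-orthogonal CP updates, with a small core as the upper-level variable.

## 5 Structure of the Posterior Mean

To apply Theorem 4.1 to (3), we need the posterior mean to be close to a small adapter. For tensors this is not evident, because an average of orthogonally decomposable tensors need not be orthogonally decomposable.

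**Lemma 5.1.** *Assume (2). For every $h>0$ there are $K_0,m_0$ such that, for $m\ge m_0$,*

$$\operatorname{avg}_k\mathbb E\operatorname{dist}\Big(\theta_k,\bigcup_{s\in\Sigma_{K_0}}\mathcal O_s\Big)\le h.$$

*The constants depend only on $h,\sigma$ and, if $d>2$, on $d,\tau$.*

The proof is in Appendix C.

## 6 Comparison with Weight-Decayed LoRA

On one $n\times n$ layer, LoRA with rank $k$ and weight decay $\lambda$ minimizes

$$\tfrac1m\|y^{(m)}-A_m(PQ^\top)\|^2+\lambda(\|P\|^2+\|Q\|^2),\qquad P,Q\in\mathbb R^{n\times k}.\tag{6}$$

Tuning $k$ and $\lambda$ cannot replace learning the spectrum.

**Theorem 6.1.** *Let $\rho\in(0,1]$ and $2\rho-\frac32\rho^2<\alpha<2\rho-\rho^2$. Let $m=\lfloor\alpha n^2\rfloor$, and let $\theta$ have rank $r=\lfloor\rho n\rfloor$, with all nonzero singular values equal to $r^{-1/2}$. The following hold with probability tending to one as $n\to\infty$.*

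*(a) There is $c_0(\rho,\alpha)>0$ such that, whatever the noise level, every stationary point of (6), for every $k$ and every $\lambda>0$, satisfies $\|PQ^\top-\theta\|\ge c_0$.*

*(b) Fix $\epsilon>0$ and a sufficiently small $\sigma>0$. Then (3), with $\tau\ge\sqrt r$, $K=\infty$, $m_1=m$ and $\mathrm{tol}\to0$, satisfies $\|\hat\Psi-\theta\|\le\epsilon$. The same holds for any $\log^3m\ll m_1\le m$.*

The ratio of the two risks is therefore unbounded. The proof is in Appendix E.

## 7 Conclusion

In the Gaussian linearized model, and away from phase transitions, choosing the spectrum by validation and the factors by least squares is asymptotically as accurate as any procedure, even one that knows the true spectra. The reason is a property of least squares on group orbits. Three questions remain open: whether the result extends to structured features and other losses, whether the grid can be removed, and when local methods such as dEBORA reach the global solution.

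## A Standard Tools

Let $w(\Omega)=\mathbb E\sup_{u\in\Omega}\langle Z,u\rangle$, with $Z$ standard Gaussian. Let $N(\Omega,t)$ be the least size of a $t$-net contained in $\Omega$. We use the following standard facts.

**(T1)** If $f$ is $D$-Lipschitz, each tail of $f(Z)-\mathbb Ef(Z)$ at level $t$ has probability at most $e^{-t^2/(2D^2)}$. For smooth $f$, $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$.

**(T2)** For $t\in(0,1)$, $\Pr(|\chi_q^2/q-1|\ge t)\le2e^{-qt^2/8}$ and $\Pr(\chi^2_q\le tq)\le(et)^{q/2}$.

**(T3)** $\mathbb E\sup_{u\in\Omega}\|A_mu\|\le\sqrt m\sup_{u\in\Omega}\|u\|+w(\Omega)$. The unit rank-one tensors of order $d$ with dimensions at most $n$ have width at most $d\sqrt n$.

**(T4)** $\int f\,d\nu\le\mathrm{KL}(\nu\|\mu)+\log\int e^f\,d\mu$. In particular, $\nu(B)\log(1/\mu(B))\le\mathrm{KL}(\nu\|\mu)+\log2$.

**(T5)** Fernique's theorem for stationary Gaussian processes (van Handel, 2016, Section 6.2): if a group acts transitively on $\Omega$ by isometries, then $\int_0^\infty\sqrt{\log N(\Omega,t)}\,dt\le C_0\,w(\Omega)$, with $C_0$ universal.

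## B Proof of Theorem 4.1

The event in the theorem is unchanged when $\theta$ and all $a_i$ are rotated by the same $g\in G$. Its probability is therefore the same for every fixed point of the orbit and for $\theta\sim\pi$. We take $\theta\sim\pi$.

### B.1 Three lemmas

**Lemma B.1.** *We have $\mathbb E\|C_k\|^2\le(\sigma^2+3)(R_k-R_{k+1})$ and $\mathbb E\,w(G\theta_k)^2\le k/\sigma^2$.*

*Proof.* Let $a=a_{k+1}$ and $e=y_{k+1}-\langle a,\theta_k\rangle$. Condition on the first $k$ samples. Gaussian moments and $\operatorname{tr}C_k\le1$ give

$$\mathbb E\langle\theta-\theta_k,eC_ka\rangle=\operatorname{tr}C_k^2,$$

$$\mathbb E\|eC_ka\|^2=(\sigma^2+\operatorname{tr}C_k)\operatorname{tr}C_k^2+2\operatorname{tr}C_k^3\le(\sigma^2+3)\operatorname{tr}C_k^2.$$

So the estimator $\theta_k+eC_ka/(\sigma^2+3)$ has risk at most $R_k-\mathbb E\|C_k\|^2/(\sigma^2+3)$. This proves the first bound.

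For $g\in G$ we have $\mathrm{KL}(g\mu_k\|\pi)=\mathrm{KL}(\mu_k\|\pi)$. By (T4), for $t>0$,

$$t\langle Z,g\theta_k\rangle\le\mathrm{KL}(\mu_k\|\pi)+\log\int e^{t\langle Z,u\rangle}\,d\pi(u).$$

The last term has mean at most $t^2/2$. Take the supremum over $g$, average over $Z$ and optimize $t$. This gives $w(G\theta_k)^2\le2\,\mathrm{KL}(\mu_k\|\pi)$. Finally,

$$\mathbb E\,\mathrm{KL}(\mu_k\|\pi)=I(\theta;y^{(k)}\mid A_k)\le\frac{\mathbb E\|A_k\theta\|^2}{2\sigma^2}\le\frac k{2\sigma^2}.\qquad\square$$

**Lemma B.2.** *Let $M=N(Gx_0,3t)$, $x=T_t(x_0)$ and $\varepsilon=9t$. There are a set $\mathcal N\subset Gx$ with $|\mathcal N|\le M$ and a map $p:Gx\to\mathcal N$ such that $\|u-p(u)\|\le\varepsilon$ and*

$$\mathbb E\sup_{u\in Gx}\|A_m(u-p(u))\|^2\le4\varepsilon^2(2\log M+m).$$

*Proof.* Let $\lambda$ be uniform on $Gx_0$, and let $\lambda_0$ be the conditioned measure that defines $x$. All balls of radius $3t$ centered on the orbit have equal mass, and $M$ of them cover it. Hence $\lambda_0\le M\lambda$.

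Take a $3t$-net $\{g_ix_0\}_{i\le M}$ and put $\mathcal N=\{g_ix\}$. For $u\in Gx$, choose $g$ with $u=gx$ and $i$ with $\|gx_0-g_ix_0\|\le3t$. Set $p(u)=g_ix$.

Then $u-p(u)$ is the mean of $v-v'$ under $g\lambda_0\otimes g_i\lambda_0$. This measure is at most $M^2\lambda\otimes\lambda$ and is supported on $\{\|v-v'\|\le\varepsilon\}$. So $\|u-p(u)\|\le\varepsilon$, and Jensen's inequality gives

$$\sup_u e^{\|A_m(u-p(u))\|^2/(4\varepsilon^2)}\le M^2\iint_{\|v-v'\|\le\varepsilon}e^{\|A_m(v-v')\|^2/(4\varepsilon^2)}\,d\lambda\,d\lambda.$$

The right side has mean at most $M^22^{m/2}$. Take logarithms and apply Jensen's inequality again. $\square$

Now fix $x$ in the unit ball and $\varepsilon>0$. For $v\in Gx$, let $\mathcal M(v)$ be the set of probability measures $\nu$ with $\mathrm{KL}(\nu\|\pi)<\infty$ and

$$\int\langle u-v,e\rangle^2\,d\nu(u)\le9\varepsilon^2\quad\text{for all unit vectors }e.$$

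Since $\mathcal M(gv)=g\mathcal M(v)$, these sets are all empty or all nonempty. In the second case define, for a linear map $A:E\to\mathbb R^k$ and $z\in\mathbb R^k$,

$$\Phi_A(v,z)=\inf_{\nu\in\mathcal M(v)}\Big(2\sigma^2\,\mathrm{KL}(\nu\|\pi)+\int\|z-A(u-v)\|^2\,d\nu(u)\Big)^{1/2}.$$

**Lemma B.3.** *The function $\Phi$ is $1$-Lipschitz in $z$ and $3\varepsilon$-Lipschitz in $A$ for the Frobenius norm. For standard Gaussian $A$, we have $\mathbb E\Phi_A(v,z)=\phi(\|z\|)$, where $\phi$ does not depend on $v\in Gx$. For $b\ge0$,*

$$\phi(r')\le\phi(r)+\max\{2,b\}\qquad\text{whenever }0\le r'\le r+b.\tag{7}$$

*Proof.* The Lipschitz bounds follow from the triangle inequality in $L^2(\nu)$ and from

$$\int\|(A-A')(u-v)\|^2d\nu\le9\varepsilon^2\|A-A'\|^2.$$

The form of the mean follows from $\Phi_A(gv,z)=\Phi_{Ag}(v,z)$ and $\Phi_{OA}(v,Oz)=\Phi_A(v,z)$ for $O\in O(k)$.

For $r'\ge r$, (7) follows from the Lipschitz bound. Otherwise write $r'=tr$ with $t<1$, and take $z=re_1$. Obtain $A'$ by replacing the first row $a_1$ of $A$ with $ta_1+\sqrt{1-t^2}\,Z$, where $Z$ is an independent standard Gaussian vector. Then $A'$ has the law of $A$, and

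$$\mathbb E_Z\big(tr-\langle a_1',u-v\rangle\big)^2=t^2\big(r-\langle a_1,u-v\rangle\big)^2+(1-t^2)\|u-v\|^2.$$

Since $\|u-v\|\le2$, we get $\mathbb E_Z\Phi_{A'}(v,tz)^2\le\Phi_A(v,z)^2+4$ for each $A$. Thus $\phi(tr)\le\phi(r)+2$. $\square$

### B.2 Constants

Put $j=\lfloor(1-\delta)m\rfloor$ and $\varrho=\sqrt{R_m}+2\sqrt{R_j-R_m}\le3$. Define

$$\eta=\frac{\gamma^2}{80},\qquad\zeta=\frac{\delta\eta^2}{32(\sigma^2+4)^2},\qquad\Lambda^2=\frac{200(\sigma^2+4)}\gamma,\qquad w_0^2=\frac{100}{\gamma\sigma^2},$$

$$\beta=\min\Big\{1,\frac{\sigma^2\eta\zeta}{144\Lambda}\Big\},\qquad c=\frac{\beta^2}{16(\sigma^2+4)}.$$

Choose $0<\kappa\le\min\{\eta,\beta/2\}$ so small that

$$\kappa^2+\varepsilon^2\log\frac{3(\Lambda+2)}{\beta\varepsilon}\le\frac{\beta^2}{180}\qquad\text{for all }0<\varepsilon\le\kappa.\tag{8}$$

Choose an integer $J$ so large that $a=2C_0w_0/J$ satisfies $648a^2+4(9\cdot2^{-J})^2\le\kappa^2$. Finally put $t_0=2^{-2J}$ and $h=\gamma t_0^4/(200(\sigma^2+3))$. From now on $m$ is large in terms of these constants.

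Call a pair $(x_0,t)\in\mathcal X\times\{2^{-i}:J<i\le2J\}$ *regular* if $t^2\log N(Gx_0,3t)\le a^2m$. There are at most $Je^{cm}$ regular pairs. Lemma B.2 attaches to each of them objects $x,\varepsilon,\mathcal N,p$ with

$$\varepsilon\le\kappa,\qquad\varepsilon^2\log|\mathcal N|\le\kappa^2m,\qquad\mathbb E\sup_{u\in Gx}\|A_m(u-p(u))\|\le\kappa\sqrt m.\tag{9}$$

The increments of $R_k$ sum to at most one. By (5), some $k$ in the averaging window therefore satisfies

$$\mathbb E\operatorname{dist}(\theta_k,G\mathcal X)+R_k-R_{k+1}\le2h.$$

Fix this $k$, note that $k-j\ge\delta m/2$, and write $A=A_k$ and $y=y^{(k)}$. Define $F\ge0$ by

$$F^2=-2\sigma^2\log\int e^{-\|y-Au\|^2/(2\sigma^2)}d\pi(u).$$

Bayes' formula gives

$$\Phi_A(v,y-Av)^2=F^2+2\sigma^2\inf_{\nu\in\mathcal M(v)}\mathrm{KL}(\nu\|\mu_k).\tag{10}$$

### B.3 An event of positive probability

We define seven events, each of which fails with probability at most $\gamma/100$. For the first three, this follows from Markov's inequality and Lemma B.1:

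$$\textbf{(E1)}\ \operatorname{dist}(\theta_k,G\mathcal X)\le t_0,\qquad\textbf{(E2)}\ w(G\theta_k)\le w_0\sqrt m,\qquad\textbf{(E3)}\ \|C_k\|\le t_0^2.$$

Suppose these hold. Apply (T5) to $G\theta_k$ and split the integral into dyadic intervals. One of the $J$ allowed values of $t$ satisfies $t^2\log N(G\theta_k,t)\le a^2m$. By (E1), some orbit $Gx_0$ with $x_0\in\mathcal X$ is within Hausdorff distance $t$ of $G\theta_k$. Hence $(x_0,t)$ is regular, and we call it the *selected pair*.

For this pair, $\operatorname{dist}(\theta_k,Gx)\le4t\le\varepsilon$. So some $v^\circ\in\mathcal N$ has $\|v^\circ-\theta_k\|\le2\varepsilon$. With (E3) this gives $\mu_k\in\mathcal M(v^\circ)$, and (10) yields

$$\Phi_A(v^\circ,y-Av^\circ)=F.\tag{11}$$

These choices use only the first $k$ samples. Set $v^\circ=0$ if one of (E1)–(E3) fails.

**(E4)** $\sum_{k<i\le m}(y_i-\langle a_i,v^\circ\rangle)^2\le\beta^2m$. The mean of this sum is at most $(\sigma^2+4)m^{0.9}$.

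**(E5)** $F^2+\|y\|^2\le\Lambda^2m$. By Jensen's inequality $F^2\le\int\|y-Au\|^2d\pi$, so the mean is at most $2(\sigma^2+4)m$.

**(E6)** $\mu_k(B)\le e^{-\zeta m}$, where

$$B=\Big\{u:\ \Big|\sigma^2+\|u-\theta_j\|^2-\frac1{k-j}\sum_{j<i\le k}(y_i-\langle a_i,\theta_j\rangle)^2\Big|>\eta\Big\}.$$

The set $B$ is determined by the first $k$ samples, so $\mathbb E\mu_k(B)=\Pr(\theta\in B)$. This is at most $2e^{-2\zeta m}$, by (T2) applied conditionally on $\theta$ and the first $j$ samples.

**(E7)** For every regular pair with nonempty $\mathcal M$, every $v\in\mathcal N$ and every $z$ with $\|z\|\le(\Lambda+2)\sqrt m/\varepsilon$,

$$\|Av\|\le\frac{2\sqrt m}\varepsilon,\qquad\sup_{u\in Gx}\|A_m(u-p(u))\|\le\beta\sqrt m,\qquad|\Phi_A(v,z)-\phi(\|z\|)|\le3\beta\sqrt m.$$

To bound the probability of (E7), fix a pair. By (T1) and (9), the first two conditions fail with probability at most $e^{(\kappa^2-1/2)m/\varepsilon^2}$ and $e^{-\beta^2m/(8\varepsilon^2)}$, respectively.

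For the third, take a $\beta\sqrt m$-net of the ball of $z$'s, of size at most $(3(\Lambda+2)/(\beta\varepsilon))^m$. It suffices to have deviation at most $\beta\sqrt m$ on the net. By Lemma B.3, (T1) and (8), this fails with probability at most

$$2\exp\Big[\frac m{\varepsilon^2}\Big(\kappa^2+\varepsilon^2\log\frac{3(\Lambda+2)}{\beta\varepsilon}-\frac{\beta^2}{18}\Big)\Big]\le2e^{-\beta^2m/20}.$$

Since $c\le\beta^2/64$, the union bound over pairs tends to zero.

Finally, put $D=\|\theta-\theta_m\|+\|\theta_m-\theta_j\|+\|\theta_k-\theta_j\|$. The posterior means form a martingale, so $\mathbb ED\le\varrho$. Markov's inequality gives $\Pr(D\le\varrho+\gamma/2)\ge\gamma/7$. The intersection $\mathcal E$ of this event with (E1)–(E7) has probability at least $\gamma/14$.

### B.4 Near-minimizers on this event

Work on $\mathcal E$ with the selected pair. Let $\hat x\in Gx$ have residual norm, on all $m$ samples, within $3\beta\sqrt m$ of the minimum over $Gx$. Put $v=p(\hat x)$. By (E7) and (E4),

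$$\|y-Av\|\le\|y^{(m)}-A_m\hat x\|+\beta\sqrt m\le\|y^{(m)}-A_mv^\circ\|+4\beta\sqrt m\le\|y-Av^\circ\|+5\beta\sqrt m.$$

Both $y-Av$ and $y-Av^\circ$ lie in the ball of (E7). That event is uniform in $z$, so their dependence on $A$ is harmless. Combining it with (7) and (11) gives

$$\Phi_A(v,y-Av)\le F+11\beta\sqrt m.$$

By (10) and (E5), there is $\nu\in\mathcal M(v)$ with

$$\mathrm{KL}(\nu\|\mu_k)\le72\beta\Lambda m/\sigma^2\le\eta\zeta m/2.$$

Now (T4) and (E6) give $\nu(B)\le\eta$ and $\mu_k(B)\le\eta$.

Two points $u,u'\in G\theta\setminus B$ have equal norms, so the definition of $B$ gives $|\langle u-u',\theta_j\rangle|\le\eta$. For arbitrary points of the orbit this quantity is at most $2$. Hence the mean $\bar\nu$ of $\nu$ satisfies $|\langle\bar\nu-\theta_k,\theta_j\rangle|\le5\eta$.

We also have $\|\bar\nu-v\|\le3\varepsilon$, $\|v-\hat x\|\le\varepsilon$ and $\big|\|\hat x\|-\|\theta_k\|\big|\le\varepsilon$. Therefore

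$$\|\hat x-\theta_j\|^2-\|\theta_k-\theta_j\|^2=\|\hat x\|^2-\|\theta_k\|^2-2\langle\hat x-\theta_k,\theta_j\rangle\le10\varepsilon+10\eta\le\gamma^2/4.$$

It follows that $\|\hat x-\theta\|\le D+\gamma/2\le\varrho+\gamma$.

### B.5 A deterministic orbit

For each regular pair define

$$\operatorname{gap}=\inf_{u\in Gx,\ \|u-\theta\|>\varrho+\gamma}\|y^{(m)}-A_mu\|-\min_{u\in Gx}\|y^{(m)}-A_mu\|.$$

If the first set is empty for some pair, we are done. Otherwise, Section B.4 and the pigeonhole principle give a fixed pair with

$$\Pr(\operatorname{gap}\ge3\beta\sqrt m)\ge\frac{\gamma e^{-cm}}{14J}>e^{-2cm}.$$

By invariance the same holds for fixed $\theta$. The gap is then a $2\sqrt{\sigma^2+4}$-Lipschitz function of $(A_m,\xi^{(m)})$. By (T1), each of its tails at distance $\beta\sqrt m$ from its mean has probability at most $e^{-2cm}$. So its mean is at least $2\beta\sqrt m$, and $\Pr(\operatorname{gap}\le\beta\sqrt m)\le e^{-2cm}$. This proves the theorem. $\square$

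## C Proof of Lemma 5.1

### C.1 Matrix layers

Let $s$ be the spectrum of $\theta_k$. By convexity, $\|s\|_2\le1$ and $\|s\|_1\le\tau$.

For a standard Gaussian $r\times n$ matrix with $r\le n$, we have $\|Z\|^2\le\|Z\|_*\|Z\|_{\rm op}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|Z\|_*\ge\frac{(\mathbb E\|Z\|)^2}{\mathbb E\|Z\|_{\rm op}}\ge\frac{r\sqrt n}4.$$

Aligning singular vectors in each layer and applying Chebyshev's sum inequality gives

$$\sum_{\ell,i}\sqrt{n_\ell}\,s_{\ell,i}\le4\,w(G\theta_k).$$

Put $w_1^2=2/(h\sigma^2)$. By Lemma B.1, $w(G\theta_k)\le w_1\sqrt m$ with probability at least $1-h/2$. On this event, delete every singular value below $t\sqrt{n_\ell/m}$. The squared error is at most $4tw_1$, and the remaining spectrum has size at most $4w_1m/t$. Take $t=h^2/(16w_1)$ and $K_0=4w_1/t$. Off the event the distance is at most one, which completes this case.

### C.2 Tensor layers

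Draw $\theta=\Psi(\mathcal B,s^*)$ with uniformly distributed factors. Fix an integer $r\ge16\tau^2/h^2$. Call the $r$ components of largest weight *leading*, taking all components if there are fewer. The sum of the others has norm at most $\tau/\sqrt r$.

Let $X$ be the concatenation of the factor vectors of the leading components. Then $\|X\|^2$ is a constant, at most $rd$. Fix $k$ in the averaging window and put $q=k-\lfloor m^{0.8}\rfloor$. All $O(\cdot)$ and $o(1)$ terms below are uniform for fixed $\sigma,\tau,d,r$.

**Side information.** Let $Y_t=tX+W_t$, with $W$ an independent Brownian motion. Let $\bar X_t$ and $\Gamma_t$ be the conditional mean and covariance of $X$ given $q$ samples and $Y_t$. The value $Y_t$ is sufficient for the path up to time $t$. The filtering equation is $d\bar X_t=\Gamma_t\,d\widetilde W_t$, where $d\widetilde W_t=dY_t-\bar X_t\,dt$ defines a Brownian motion. Hence

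$$\tfrac d{dt}\mathbb E\|\bar X_t\|^2=\mathbb E\|\Gamma_t\|^2.$$

The range $[m^{0.6},m^{0.7}]$ contains on the order of $\log m$ disjoint intervals $[T',4T']$. On one of them $\mathbb E\|\bar X_t\|^2$ increases by $o(1)$. So there is $T\in[T',2T']$ with

$$\mathbb E\|\bar X_{2T}-\bar X_T\|^2=o(1),\qquad\mathbb E\|\Gamma_T\|^2=o(1).\tag{12}$$

A bar without a subscript denotes conditional expectation at time $T$.

**The mean factorizes.** Let $u$ be a leading factor vector and $V$ a random tensor with $\|V\|\le1$. Using a conditionally independent copy $(u',V')$,

$$\big\|\overline{(u-\bar u)\otimes V}\big\|^2=\overline{\langle u-\bar u,u'-\bar u\rangle\langle V,V'\rangle}\le\|\Gamma_T\|.$$

Replace the factors one at a time. The conditional mean of each leading rank-one term is then the tensor product of the conditional means of its factors, up to $o(1)$ in $L^2$.

**The mean factors are nearly orthogonal.** Let $u,u'$ be distinct leading columns of one factor matrix, and let $z=(u\pm u')/\sqrt2$. This is a unit vector. Projecting $Y_{T+t}-Y_T$ gives a further observation $Y'_t=tz+W'_t$ for $0\le t\le T$. Let $\bar z_t$ be the mean of $z$ given the $q$ samples, $Y_T$ and $Y'_t$. By (12), $\mathbb E\|\bar z_t-\bar z\|^2=o(1)$ uniformly in $t$.

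Define $H_t=\log\int\exp(\langle Y_t',z'\rangle-t/2)\,d\mu(z')$, where $\mu$ is the conditional law of $z$ at time $T$. Itô's formula gives

$$dH_t=\tfrac12\|\bar z_t\|^2dt+\langle\bar z_t,\,dY'_t-\bar z_t\,dt\rangle.$$

The martingale part has variance at most $T$. Hence $H_T/T=\frac12\|\bar z\|^2+o(1)$ in $L^1$.

Next, $H_T+T/2$ is the difference between the two versions of

$$\log\int\exp\Big(-\frac{\|y^{(q)}-A_q\theta'\|^2}{2\sigma^2}+\langle Y_T,X'\rangle\ \big[+\langle Y_T',z'\rangle\big]\Big)\,d\mathcal B',$$

with and without the bracketed term. Here primes on $\theta,X,z$ denote their values at $\mathcal B'$.

Given $\mathcal B$, each version is a function of the standard Gaussian variables $(A_q,\xi^{(q)},W_T/\sqrt T,W'_T/\sqrt T)$. Its squared gradient is at most $(rd+1)T$ plus $\sigma^{-4}(\sigma^2+4)$ times the posterior average of $\|y^{(q)}-A_q\theta'\|^2$. That average has mean $q\sigma^2$, because a posterior draw and the truth have the same joint law with the observations.

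Moreover, $\mathbb E[H_T\mid\mathcal B]$ is constant, since $G$ acts transitively on the factors and preserves the model. By (T1), $\operatorname{Var}H_T=O(m)=o(T^2)$. Thus $\|\bar z\|^2$ is within $o(1)$ of its mean in $L^1$.

Now flip the sign of $u'$ and of one other factor in the same component, and apply the same flips to $Y$. This preserves $\theta$ and the joint law, and it exchanges the two choices of $z$. The two means of $\|\bar z\|^2$ are therefore equal. The two values of $\|\bar z\|^2$ differ by $2\langle\bar u,\bar u'\rangle$, so

$$\mathbb E|\langle\bar u,\bar u'\rangle|=o(1).$$

In each mode, write the matrix of mean leading columns in polar form, $\bar U=O(\bar U^\top\bar U)^{1/2}$. By uniform continuity of the square root, $(\bar U^\top\bar U)^{1/2}$ is within $o(1)$ of $\operatorname{diag}(\|\bar u_i\|)$ in $L^2$. Replacing $\bar u_i$ by $\|\bar u_i\|Oe_i$ produces an adapter $\tilde\theta$ with at most $r$ nonzero weights, each at most the corresponding true weight. It is a function of the $q$ samples and $Y_T$, and

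$$\mathbb E\|\tilde\theta-\theta\|^2=\mathbb E\|\bar\theta-\theta\|^2+\mathbb E\|\tilde\theta-\bar\theta\|^2\le R_q+\tau^2/r+o(1).\tag{13}$$

**Removing the side information.** Given $\mathcal B$, the density of $Y_T$ with respect to $N(0,TI)$ is $f(Y)=\exp(\langle Y,X\rangle-T\|X\|^2/2)$. We have $f(Y_T)\le e^{rdT}$ with probability $1-o(1)$.

Draw $M=\lceil e^{2rdT}\rceil$ vectors from $N(0,TI)$, independently of each other and of everything else. For the analysis, accept each with probability $\min\{1,fe^{-rdT}\}$. With probability $1-o(1)$ some vector is accepted. Given $\mathcal B$ and the samples, the law of the first accepted vector is within $o(1)$ of that of $Y_T$ in total variation.

Compute $\tilde\theta$ with each of the $M$ vectors in place of $Y_T$. The best of these candidates then satisfies the bound (13). Let $\check\theta$ be the candidate with the smallest loss on samples $q+1,\dots,k$. Since $\log M=o(k-q)$, (T2) shows that $\check\theta$ satisfies that bound too.

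The estimator $\check\theta$ uses only $k$ samples and independent randomness. Therefore

$$\mathbb E\|\check\theta-\theta_k\|^2=\mathbb E\|\check\theta-\theta\|^2-R_k\le R_q-R_k+\tau^2/r+o(1).$$

By telescoping, $\operatorname{avg}_k(R_q-R_k)=O(m^{-0.1})$. So $\operatorname{avg}_k\mathbb E\|\check\theta-\theta_k\|\le h/4+o(1)$.

**The parameter budget.** Delete from $\check\theta$ all layers with $n_\ell>K_0m/r$. The remaining spectrum lies in $\Sigma_{K_0}$.

Let $e$ be the unit rank-one tensor of a deleted component. Averaging $\theta_k$ over the stabilizer of $e$ gives $\langle\theta_k,e\rangle e$, so this point lies in the convex hull of $G\theta_k$. Since $w(Ge)\ge\sqrt{n_\ell/2}$, we get $|\langle\theta_k,e\rangle|\le w(G\theta_k)\sqrt{2/n_\ell}$.

The deleted tensors $e$ are orthonormal. The deleted part therefore has norm at most

$$\|\check\theta-\theta_k\|+r\,w(G\theta_k)\sqrt{2/(K_0m)}.$$

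By Lemma B.1, the average distance in Lemma 5.1 is at most $h/2+r\sqrt2/(\sigma\sqrt{K_0})+o(1)$. Take $K_0$ and $m_0$ large. $\square$

## D Proof of Theorem 3.1 and Corollary 3.2

Take the constants of Theorem 4.1 with $\gamma/3$ in place of $\gamma$, and write $c'$ for its $c$. Take $K_0$ from Lemma 5.1 with $h/2$ in place of $h$. Let $\mathcal B_0$ consist of coordinate frames, and define $\varrho$ as in Appendix B.

**The grid.** A spectrum in $S$ has at most $m^2$ nonzero entries, and it is determined by the multiplicity of each grid value in each layer. So $\log|S|\le3L\log^3m$ for large $m$.

Round the entries of $s\in\Sigma_{K_0}$ down to the grid or to zero. The result lies in $S\cap\Sigma_{K_0}$, and the Euclidean error is at most $1/\log m+2\sqrt{K_0/m}=o(1)$.

Thus, for $c\le c'/3$, Theorem 4.1 applies to $\mathcal X=\{\Psi(\mathcal B_0,s):s\in S\cap\Sigma_{K_0}\}$. Let $x=T_t(x_0)$ be the point it provides.

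**The point $x$ is an adapter.** By its definition, $x$ is fixed by the stabilizer of $x_0$. In each layer, this stabilizer contains the sign change of any inactive coordinate in one mode, and the simultaneous sign change of an active coordinate in two modes. So $x$ is diagonal, with support contained in that of $x_0$.

Also, $x$ lies in the convex hull of $Gx_0$, so $\|x\|\le1$. A diagonal tensor of signs has inner product at most one with every unit rank-one tensor. Hence the diagonal of $x$ has $\ell_1$ norm at most $\tau$. It follows that $Gx=\mathcal O_{s'}$ for some $s'\in\Sigma_{K_0}$.

**Rounding.** Let $s^\circ\in S$ be the rounding of $s'$. By (T3) and the Cauchy–Schwarz inequality,

$$\mathbb E\sup_{\mathcal B}\|A_m(\Psi(\mathcal B,s')-\Psi(\mathcal B,s^\circ))\|\le\big(\sqrt m+d\sqrt{K_0m}\big)\|s'-s^\circ\|_2=o(\sqrt m).$$

By (T1), the supremum is at most $\beta\sqrt m/4$ with probability at least $1-e^{-m}$.

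If $\mathrm{tol}\le\beta^2/4$, the residual norm of $\Psi(\mathcal B(s^\circ),s')$ is then within $\beta\sqrt m$ of the minimum over $Gx$. So, with probability at least $1-2e^{-c'm}$,

$$\|\Psi(\mathcal B(s^\circ),s^\circ)-\theta\|\le\varrho+\gamma/2.$$

**The upper level.** Given the training samples, $f_1(\mathcal B(s),s)$ is distributed as

$$\big(\sigma^2+\|\Psi(\mathcal B(s),s)-\theta\|^2\big)\chi^2_{m_1}/m_1.$$

Put $t=\gamma^2/(16(\sigma^2+4))$ and take $c\le\min\{t^2/32,\beta^2/4,c'/3\}$. By (T2), all $|S|$ factors $\chi^2_{m_1}/m_1$ lie in $[1-t,1+t]$ with probability at least $1-2e^{-cm_1}$. Comparing $\hat s$ with $s^\circ$ gives

$$\|\hat\Psi-\theta\|^2\le\|\Psi(\mathcal B(s^\circ),s^\circ)-\theta\|^2+4t(\sigma^2+4)\le(\varrho+\gamma)^2.$$

This proves Theorem 3.1.

For the corollary, note that $\|\hat\Psi-\theta\|\le2$. Take expectations of the square of (4), let $m\to\infty$, and then let $\gamma,\delta\downarrow0$. The worst-case risk is at most $R_m+o(1)=R_{m+m_1}+o(1)$. By definition it is at least $R_{m+m_1}$. For uniform $\theta$,

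$$\mathbb E\|\hat\Psi-\theta_{m+m_1}\|^2=\mathbb E\|\hat\Psi-\theta\|^2-R_{m+m_1}\to0.\qquad\square$$

## E Proof of Theorem 6.1

**Part (a).** At a stationary point, put $x=PQ^\top$ and $Y=A_m^*(y^{(m)}-A_mx)/(m\lambda)$. Stationarity says that $YQ=P$ and $Y^\top P=Q$. Hence $P^\top P=Q^\top Q$, and

$$Yx^\top=(xx^\top)^{1/2},\qquad Y^\top x=(x^\top x)^{1/2},\qquad Y^\top YQ=Q.\tag{14}$$

Suppose $\|x-\theta\|\le c_0\le1/2$. Then $\operatorname{rank}x\ge3r/4$, and the last identity gives $\sqrt r\le2\|Y\|$.

Write $\Theta=\sqrt r\,\theta$, a partial isometry, and $\sqrt r\,x=\Theta+\Delta$. The map $X\mapsto(X^\top X)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm (Araki & Yamagami, 1981). So (14) gives

$$(Y-\Theta)\Theta^\top=E_1-Y\Delta^\top,\qquad\Theta^\top(Y-\Theta)=E_2-\Delta^\top Y,\qquad\|E_i\|\le c_0\sqrt{2r}.$$

Since $\|\Delta\|^2\le c_0^2r$, the matrix $\Delta$ is the sum of one of rank at most $c_0r$ and one of operator norm at most $\sqrt{c_0}$.

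The orthogonal projection onto the tangent space $\mathcal T$ of the rank-$r$ matrices at $\Theta$ is

$$\Pi X=X\Theta^\top\Theta+\Theta\Theta^\top X(I-\Theta^\top\Theta).$$

Substituting gives $\Pi(Y-\Theta)=M_1+M_2$, where

$$\operatorname{rank}M_1\le2c_0r,\qquad\|M_2\|\le8\sqrt{c_0}\,\|Y\|,\qquad\|M_1\|\le11\|Y\|.$$

Let $\mathcal V=\mathbb R\Theta\oplus\mathcal T^\perp$, which has dimension $(n-r)^2+1$. Let $\Omega$ be the set of unit matrices of the form $V+M_1+M_2$ with

$$V\in\mathcal V,\qquad\operatorname{rank}M_1\le2c_0r,\qquad\|M_1\|\le11,\qquad\|M_2\|\le8\sqrt{c_0}.$$

This set is deterministic and does not depend on $k$ or $\lambda$. We have shown that $Y/\|Y\|\in\Omega\cap\operatorname{range}A_m^*$.

Splitting along $\mathcal V$ and $\mathcal V^\perp$, and using that projections do not increase width, we get

$$w(\Omega)\le\sqrt{\dim\mathcal V}+22\sqrt{2c_0rn}+8\sqrt{c_0}\,n\le n-r+1+40\sqrt{c_0}\,n.$$

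A uniformly random subspace of codimension $q$ misses a subset $\Omega$ of the sphere with probability tending to one if $\sqrt q-w(\Omega)\to\infty$ (Gordon, 1988). The range of $A_m^*$ is such a subspace, with $q=n^2-m$. Since $\sqrt{1-\alpha}>1-\rho$, the condition holds for small $c_0$. This proves (a).

**Part (b).** In operator norm, the Grassmannians and the special orthogonal groups have $t$-nets of size $(C/t)^{\dim}$ for $t<1$, with $C$ universal (Szarek, 1982). A partial isometry is specified by two $r$-dimensional subspaces and an element of $O(r)$. So $G\theta$ has a $\sigma$-net in Frobenius norm of size at most $(C'/\sigma)^D$, where

$$D=2r(n-r)+\tfrac12r(r-1)=\big(2\rho-\tfrac32\rho^2+o(1)\big)n^2.$$

Choose $\delta$ with $(1-\delta)\alpha>2\rho-\frac32\rho^2$, and put $j=\lfloor(1-\delta)m\rfloor$. Consider least squares over this net, using $j$ samples. With probability tending to one, the net point nearest to $\theta$ has squared residual at most $4\sigma^2j$.

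By (T2), the probability that some net point at distance at least $\epsilon/6$ from $\theta$ fits as well is at most $(C'/\sigma)^D(24\sigma/\epsilon)^j$. Since $\lim j/D>1$, this tends to zero when $\sigma$ is small. Hence $\limsup R_j\le(\epsilon/6)^2$.

The right side of (4) is at most $3\sqrt{R_j}+\gamma$. Theorem 3.1 with $\gamma=\min\{\epsilon,1\}/4$ completes the proof. $\square$
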